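# Sharp Bounds for Two-Way Fixed Effects Regressions under Conditional Parallel Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under conditional parallel trends, Caetano and Callaway decompose the coefficient of a two-way fixed effects (TWFE) regression into a weighted average of conditional treatment effects and three bias terms. We find the exact range of the resulting error as a function of overlap, the treated share, the misspecification of untreated trends, and the heterogeneity of treatment effects. We also characterize every possible distribution of the TWFE weights. For a given application, we provide a bound that is computed from a single regression. With a continuous covariate, no finite set of balance checks can tighten it. We then obtain the exact range under staggered adoption with any number of periods.

**JEL Codes:** C14, C21, C23

**Keywords:** Difference-in-Differences, Conditional Parallel Trends, Hidden Linearity Bias, Sharp Bounds, Overlap, Negative Weights

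## 1 Introduction

This paper asks how far a TWFE regression can be from the average treatment effect on the treated (ATT) when a difference-in-differences (DiD) design is valid conditional on covariates. The regression is

$$Y_{it}=\theta_t+\eta_i+\alpha D_{it}+X_{it}'\beta^{fe}+e_{it},\tag{1}$$

with binary treatment $D_{it}$ and time-varying covariates $X_{it}$.

The main theorem of Caetano and Callaway (2026), henceforth CC, writes $\alpha$ as a weighted average of conditional ATTs plus three bias terms. Two of these, which CC name *hidden linearity bias*, appear because differencing removes time-invariant covariates and the levels of time-varying ones. CC show that $\alpha=\mathrm{ATT}$ if untreated trends are exactly linear in covariate changes and conditional ATTs are constant. Their decomposition leaves open how large the error can be when these conditions hold only approximately.

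We answer this question exactly. Suppose that untreated trends are within $M$ of a linear function of covariate changes and that conditional ATTs are within $H$ of a constant. Suppose also that a share $\pi$ of units is treated and that the propensity score is at most $1-\epsilon$. The possible values of $\alpha-\mathrm{ATT}$ then form an interval $[-\mathcal E,\mathcal E]$, where $\mathcal E$ solves an explicit piecewise quadratic equation. For example, with constant effects and small $\epsilon$,

$$\mathcal E=\frac{M}{2\sqrt{\pi\epsilon}}.$$

The bound holds for any number of covariates, with any distribution, and one time-varying covariate suffices to attain it. In the populations that attain it, DiD without covariates has error below $2M$.

We also obtain the largest possible negative weight and the leading constant for hidden linearity bias on its own. For a given application, we derive a sharp bound that requires no nonparametric estimation. Finally, we find the exact range under staggered adoption, which sharpens CC's multi-period decomposition in the same way.

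Earlier work gives conditions under which a regression has a causal interpretation (Słoczyński, 2022; Blandhol et al., 2022; Chen, 2024; CC, Section 4). Other papers assess the consequences of heterogeneity for a given set of weights (de Chaisemartin and D'Haultfœuille, 2020; Poirier and Słoczyński, 2024). The closest bounds we know are those of Choi (2025), who bounds the error of a cross-sectional regression by a product of imbalance and misspecification. He measures misspecification from the fitted regression, which can itself be far from the best uniform linear approximation. Amortila et al. (2024) show that least squares under covariate shift can multiply a uniform approximation error by the square root of a density ratio. Their result anticipates the order $\epsilon^{-1/2}$. It is also known that adding controls can amplify bias (Pearl, 2010). Our contribution is the exact range, at every level of overlap, with misspecification and heterogeneity acting together.

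Section 2 states the assumptions, and Section 3 contains the main results. Section 4 concerns balance diagnostics, Section 5 staggered adoption, and Section 6 other estimators. Section 7 gives numerical examples, and Section 8 concludes. Proofs are in the Appendix.

## 2 Setup

We begin with two periods, $t^*-1$ and $t^*$. Nobody is treated in the first period, and $D$ indicates treatment in the second. Thus $Y_{t^*-1}=Y_{t^*-1}(0)$ and $Y_{t^*}=Y_{t^*}(D)$. Let $W=(X_{t^*},X_{t^*-1},Z)$ collect the time-varying and time-invariant covariates. Write $\Delta$ for a first difference and $\mathbb E_d$ for expectation given $D=d$. Define

$$p(W)=\mathrm P(D=1\mid W),\qquad \tau(W)=\mathbb E_1[Y_{t^*}(1)-Y_{t^*}(0)\mid W],\qquad \mathrm{ATT}=\mathbb E_1[\tau(W)].$$

All results concern population quantities.

**Assumption 1 (Moments).** Outcomes and time-varying covariates have finite second moments.

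**Assumption 2 (Overlap).** $\mathrm P(D=1)=\pi$ and $p(W)\le b:=1-\epsilon$, where $0<\pi<b<1$.

**Assumption 3 (Conditional Parallel Trends).** $\mathbb E[\Delta Y(0)\mid W,D]=m(W)$ for some function $m$.

**Assumption 4 (Bounded Misspecification and Heterogeneity).** For some constants $\beta_0,\beta,\tau_0$,

$$|m(W)-\beta_0-\Delta X'\beta|\le M\qquad\text{and}\qquad|\tau(W)-\tau_0|\le H.$$

Assumptions 1–3 describe CC's setting. We state overlap with a weak inequality so that the bounds are attained. The case $M=0$ is equivalent to CC's three conditions for eliminating the bias terms, and $H=0$ is their homogeneity condition. Two constants recur:

$$\delta=\frac{\pi\epsilon}{b(1-\pi)}\in(0,1),\qquad \rho=\frac{\delta}{1-\delta}=\frac{\pi\epsilon}{b-\pi}.$$

Overlap says that the density of $W$ among treated units is at most $1/\delta$ times its density among untreated units.

### 2.1 The TWFE Decomposition

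Let $L$ be the linear projection of $D$ on $(1,\Delta X)$. Put $\sigma^2=\mathbb E(D-L)^2$ and $w=\pi(1-L)/\sigma^2$, so that $\mathbb E_1[w]=1$. Theorem 1 of CC states that

$$\alpha=\mathbb E_1[w\tau]+(\mathrm A)+(\mathrm B)+(\mathrm C),$$

where

$$\begin{aligned}(\mathrm A)&=\mathbb E_1\big[w\{m-\mathbb E_0[m\mid X_{t^*},X_{t^*-1}]\}\big],\\ (\mathrm B)&=\mathbb E_1\big[w\{\mathbb E_0[m\mid X_{t^*},X_{t^*-1}]-\mathbb E_0[m\mid\Delta X]\}\big],\\ (\mathrm C)&=\mathbb E_1\big[w\{\mathbb E_0[m\mid\Delta X]-\mathrm L_0(m\mid\Delta X)\}\big].\end{aligned}$$

Here $\mathrm L_0$ denotes linear projection, with an intercept, among untreated units. Hidden linearity bias is $(\mathrm A)+(\mathrm B)$. Since $\alpha=\mathbb E[(D-L)\Delta Y]/\sigma^2$ and $\mathbb E[\Delta Y\mid W,D]=m+D\tau$, we also have

$$\alpha-\mathrm{ATT}=\frac{\mathbb E[(p-L)m]}{\sigma^2}+\mathbb E_1[(w-1)\tau].\tag{2}$$

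## 3 Bounding TWFE Regressions

For $\gamma\ge0$, $c>0$ and $a>0$, define

$$\psi_\gamma(c)=\begin{cases}M+\dfrac{\gamma^2}{4c},&2c\ge M+\gamma,\\[2mm]\dfrac{(M+\gamma)^2}{4c}+\dfrac{M^2c}{(M+\gamma)^2},&2c<M+\gamma,\end{cases}\qquad F(a)=\begin{cases}2,&a\ge\frac14,\\[1mm]\dfrac1{2\sqrt a(1-\sqrt a)},&a<\frac14.\end{cases}$$

**Theorem 1.** *Fix $\pi,\epsilon,M,H$. Let $\mathcal E=0$ if $M=H=0$. Otherwise let $\mathcal E$ be the unique positive solution of*

$$(1+\rho)\,\mathcal E=\psi_{bH}(\epsilon\mathcal E)+\psi_0(\rho\mathcal E).\tag{3}$$

*Across all populations satisfying Assumptions 1–4, the set of values of $\alpha-\mathrm{ATT}$ is exactly $[-\mathcal E,\mathcal E]$. Every value is attained with $\beta=0$, a binary $Z$, and a scalar $\Delta X$ taking at most four values. Moreover:*

*(a) If $H=0$, then, with $a=\min\{\delta,\epsilon(1-\delta)\}$,*

$$\mathcal E=\begin{cases}\dfrac{M}{2\sqrt{\pi\epsilon}}&\text{if }\min\{\pi,b-\pi\}\ge\sqrt{\pi\epsilon},\\[2mm]M(1-\delta)F(a)&\text{otherwise.}\end{cases}$$

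*(b) If $M=0$, then $\mathcal E=Hk$, where*

$$k=\sqrt{\frac{b(b-\pi)}{4\epsilon(1-\pi)}}.$$

*(c) If $M>0$, then for all sufficiently small $\epsilon$,*

$$\mathcal E^2=\frac{\pi(M+bH)^2+(b-\pi)M^2}{4\pi\epsilon\{1-\epsilon M^2/(M+bH)^2\}}.$$

*(d) If $M>0$, then $\mathcal E\ge2M(1-\delta)$, with equality if and only if $H=0$ and $a\ge1/4$.*

The case $M=H=0$ is CC's conclusion that $\alpha=\mathrm{ATT}$. Part (a) gives the exact range of $(\mathrm A)+(\mathrm B)+(\mathrm C)$, and part (b) gives the exact range of the error due to the weights. Equation (3) accounts for the fact that one design has to produce both errors at once.

Part (d) compares (1) with DiD without covariates. On the subclass $\beta=0$, the latter has worst-case error $2M(1-\delta)$, as shown in Section 4. The endpoints in Theorem 1 are attained in this same subclass. Adding covariates therefore strictly raises the worst-case error unless $H=0$, $\delta\ge1/4$ and $\epsilon(1-\delta)\ge1/4$. The last condition implies

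$$\frac{\pi}{1-\pi}=\delta\Big(\frac1\epsilon-1\Big)\le\delta(3-4\delta)\le\frac9{16}.$$

So when more than 36% of units are treated, the increase is strict at every level of overlap.

CC point out that the weights can be negative. The next result describes all possible weights.

**Theorem 2.** *A distribution on $\mathbb R$ is the distribution of $w$ among treated units, in some population satisfying Assumptions 1 and 2, if and only if it has mean one and variance at most $k^2$. Consequently,*

$$\mathbb E_1[\max(-w,0)]\le\frac{\sqrt{1+k^2}-1}{2},$$

*and this bound is attained. If Assumptions 3 and 4 also hold with $M=0$ and a given $\tau_0$, the set of values of $\alpha$ is exactly $[\tau_0-H\sqrt{1+k^2},\ \tau_0+H\sqrt{1+k^2}]$.*

Thus, under CC's conditions for eliminating the bias terms, a positive coefficient is guaranteed if and only if $\tau_0>H\sqrt{1+k^2}$.

Hidden linearity bias alone can have the same order as the total error.

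**Proposition 1.** *Under Assumptions 1–4,*

$$|(\mathrm A)+(\mathrm B)|\le M\Big(2+\sqrt{4b/(27\epsilon)}\Big).$$

*For fixed $\pi$ and $M>0$, the supremum of $|(\mathrm A)+(\mathrm B)|$ is $M\sqrt{4/(27\epsilon)}+O(1)$ as $\epsilon\to0$. This remains true if either $(\mathrm A)$ or $(\mathrm B)$ is required to vanish. The order remains $\epsilon^{-1/2}$ if $\mathbb E_0[m\mid\Delta X]$ is required to be linear.*

**Remark 1 (Two-sided overlap).** The growth in $1/\epsilon$ does not depend on allowing $p=0$. Suppose that $\pi=1/2$, $H=0$, $\epsilon\le p\le b$ and $\epsilon b\le1/8$. Then (2) and $\sigma^2=\mathbb E[p(1-p)]+\mathbb E(p-L)^2$ give $|\alpha-\mathrm{ATT}|\le M/(2\sqrt{\epsilon b})$. For equality, let $p$ equal $\epsilon$ or $b$ with equal probability. Choose a mean-zero random sign $\xi$ with $\mathbb E[\xi p]=\sqrt{\epsilon b}$, which is possible because $\sqrt{\epsilon b}\le1/2-\epsilon$. Then set $Z=p$, $\Delta X=p-\sqrt{\epsilon b}\,\xi$ and $m=M\xi$.

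## 4 What Covariate Balance Reveals

Theorem 1 ranges over all designs. In an application, the researcher can use the smaller bound

$$\mathcal B=\frac M{\sigma^2}\,\mathbb E\left[\frac Db\,|b-L|+\Big(1-\frac Db\Big)|L|\right]+H\,\mathbb E_1|w-1|.\tag{4}$$

Given $(\epsilon,M,H)$, its sample analog needs only the regression of $D$ on $\Delta X$.

Building on Chattopadhyay and Zubizarreta (2023), CC propose checking whether the implicit regression weights balance functions $\varphi(W)$, such as covariate levels. The imbalance in $\varphi$ is $\mathbb E[(D-L)\varphi(W)]/\sigma^2$. The following theorem shows that these checks cannot improve on (4).

**Theorem 3.** *Under Assumptions 1–4, $|\alpha-\mathrm{ATT}|\le\mathcal B\le\mathcal E$.*

*Suppose in addition that the two values of one time-varying covariate have a joint Lebesgue density conditional on all other covariates. Let $\varphi_1,\dots,\varphi_n$ be integrable functions of $W$. Holding the distribution of $W$ fixed, there is a propensity score $p^*\le b$ under which:*

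*(a) the distributions of $(D,X_{t^*},Z)$, $(D,X_{t^*-1},Z)$ and $(D,\Delta X,Z)$, and the moments $\mathbb E[D\varphi_j(W)]$, are unchanged;*

*(b) every number in $[-\mathcal B,\mathcal B]$ equals $\alpha-\mathrm{ATT}$ for some outcomes satisfying Assumptions 1, 3 and 4.*

By part (a), the two designs have the same weights and the same imbalance in each $\varphi_j$. They also have the same imbalance in every function of one period's covariates. Balance checks do help when $m$ is close to the span of the functions being checked, as CC discuss. Theorem 3 shows that some restriction beyond Assumption 4 is needed for them to tighten the bound. The propensity score $p^*$ need not be smooth.

When $0\le L\le b$, the identities $\mathbb E L=\pi$ and $\mathbb E[DL]=\pi-\sigma^2$ reduce the first term of (4) to

$$\frac{2M}b\Big(1-\frac{\pi\epsilon}{\sigma^2}\Big)\le2M(1-\delta).$$

Equality holds without covariates, where $L=\pi$ and $w=1$. By (2), that error is attained when $p\in\{0,b\}$ and $m=M\operatorname{sgn}(p-\pi)$. Hence the sum of the bias terms can exceed the no-covariate worst case only if some fitted values fall outside $[0,b]$.

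## 5 Multiple Periods and Staggered Adoption

Now let there be $T\ge2$ periods. A unit is treated from period $G\in\mathcal G\subseteq\{2,\dots,T+1\}$ onward, where $G=T+1$ means never treated. Let $\pi_g=\mathrm P(G=g)>0$, $\pi=\mathrm P(G\le T)$ and $n_g=T-g+1$. Let $\mathbf X$ be the matrix with rows $X_t'$, and put $W=(\mathbf X,Z)$. For $t\ge g$, write $\tau_{g,t}(W)=\mathbb E[Y_t(g)-Y_t(0)\mid W,G=g]$. As in Callaway and Sant'Anna (2021) and CC, the target is

$$\mathrm{ATT}^o=\sum_{g\le T}\sum_{t=g}^T\frac{\pi_g}{\pi n_g}\,\mathbb E[\tau_{g,t}(W)\mid G=g].$$

**Assumption MP (Multiple Periods).** Assumption 1 holds, $Y_t=Y_t(G)$, and $Y_t(g)=Y_t(0)$ for $t<g$. Further, $\mathrm P(G\le T\mid W)\le b=1-\epsilon$ with $0<\pi<b<1$, and $\mathbb E[\Delta Y_t(0)\mid W,G]=m_t(W)$ for $t\ge2$. Finally, for some constants $\beta_{0,t},\beta,\tau_0$,

$$|m_t(W)-\beta_{0,t}-\Delta X_t'\beta|\le M,\qquad|\tau_{g,t}(W)-\tau_0|\le H.$$

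Let $J=I-\mathbf 1\mathbf 1'/T$ be the demeaning matrix, and let $h_g=J(\mathbf 1\{t\ge g\})_{t=1}^T$, so that $h_{T+1}=0$. For random vectors, $\operatorname{Cov}$ and $\operatorname{Var}$ denote the traces of the corresponding matrices. Set

$$\kappa_g=(g-1)n_g,\qquad\bar\kappa=\mathbb E[\kappa_G],\qquad V=\operatorname{Var}(h_G),\qquad v=\epsilon\,\mathbb E|h_G|^2=\epsilon\bar\kappa/T.$$

The worst case can be described by finitely many *types* $(G^*,\xi,\zeta)$. Here $G^*\in\mathcal G$ and $\xi_2,\dots,\xi_T\in\{-1,1\}$. The vector $\zeta\in\mathbb R^T$ has $\zeta_t=0$ for $t<G^*$ and $\zeta_t\in\{-1,1\}$ otherwise. Let $\Lambda$ be the polytope of type distributions with $\mathrm P(G^*=g)=\pi_g/b$ for $g\le T$. Taking expectations under $\lambda\in\Lambda$, define

$$u=bh_{G^*},\qquad y=M\sum_{t=2}^T\xi_th_t+bHJ\zeta,\qquad\alpha_\lambda=\frac{\epsilon bH}{v}\,\mathbb E[h_{G^*}'\zeta],$$

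$$\mathrm{ATT}_\lambda=\frac{bH}\pi\,\mathbb E\sum_{t=G^*}^T\frac{\zeta_t}{n_{G^*}},\qquad\tilde y=y-\alpha_\lambda u,\qquad c_\lambda=\frac{\operatorname{Cov}(u,\tilde y)}V.$$

Empty sums are zero.

**Theorem 4.** *Fix $T$, the group shares, and $\epsilon,M,H$. Under Assumption MP, the set of values of $\alpha-\mathrm{ATT}^o$ is exactly $[-\mathcal E_T,\mathcal E_T]$, where*

$$\mathcal E_T=\max_{\lambda\in\Lambda}\left\{\alpha_\lambda-\mathrm{ATT}_\lambda+\frac{c_\lambda}2+\frac12\sqrt{\Big(\frac Vv-1\Big)\Big(\frac{\operatorname{Var}(\tilde y)}V-c_\lambda^2\Big)}\right\}.\tag{5}$$

*Every value is attained with $\beta=0$ and one time-varying covariate. Moreover:*

*(a) If $H=0$ and $M>0$, then*

$$\mathcal E_T\le MT\sqrt{\frac{T^2-1}{48\,\epsilon\bar\kappa}}.$$

*Equality holds if and only if*

$$\min_{x\in\mathbb R}\Big\{\sum_{g\le T}\pi_g|\kappa_g-x|+(b-\pi)|x|\Big\}\ge\sqrt{\frac{(T^2-1)\epsilon\bar\kappa}3},\tag{6}$$

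*and in particular for all sufficiently small $\epsilon$.*

*(b) Let $\Gamma_g$ be the maximum of $|M\sum_t\xi_th_t+HJ\zeta|^2$ over types with $G^*=g$. Then*

$$\lim_{\epsilon\to0}\sqrt\epsilon\,\mathcal E_T=\frac12\sqrt{\frac{T}{\bar\kappa}\sum_{g\in\mathcal G}\pi_g\Gamma_g}.$$

*(c) Suppose that $H=0$ and all treated units adopt in period $g$. On the subclass $\beta=0$, TWFE without covariates has worst-case error $MT(1-\delta)$, whereas*

$$\mathcal E_T\ge MT(1-\delta)\cdot\frac12\left(1+\sqrt{\frac{T^2-1}{3\kappa_g}}\right).$$

Formula (5) replaces a search over all covariate processes, propensity scores and outcome models by a finite-dimensional problem. Its dimension grows exponentially in $T$, so the closed forms are more convenient in long panels.

Part (c) shows a difference from the two-period case. Because $\kappa_g\le T^2/4$, the last factor exceeds one whenever $T\ge3$. With a common adoption date and $M>0$, adding covariates then strictly raises the worst-case error at every treated share and every level of overlap. With a single post-treatment period, the factor is $\{1+\sqrt{(T+1)/3}\}/2$, which is unbounded in $T$.

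**Remark 2 (Bounds for a given staggered design).** Theorem 3 extends to this setting. The computable bound is (9) below, and Lemma A4 proves its sharpness for every $T$.

## 6 Other Estimation Strategies

Return to two periods, and let $K=K(W)$ be a square-integrable vector that includes $1$ and $\Delta X$. The regression adjustment estimand is

$$\mathrm{ATT}^{ra}=\mathbb E_1[\Delta Y-\mathrm L_0(\Delta Y\mid K)].$$

For $K=(1,\Delta X)$, it is the two-period imputation estimand of Borusyak et al. (2024).

We also consider the stable balancing weights of Zubizarreta (2015), with an upper limit added. Let $\omega^*$ minimize $\mathbb E_0[x^2]$ over functions $x(W)$ satisfying $0\le x\le1/\delta$ and $\mathbb E_0[xK]=\mathbb E_1[K]$. Set $\mathrm{ATT}^{bal}=\mathbb E_1[\Delta Y]-\mathbb E_0[\omega^*\Delta Y]$.

**Proposition 2.** *Under Assumptions 1–4:*

*(a) The largest value of $|\mathrm{ATT}^{ra}-\mathrm{ATT}|$, over populations and choices of $K$, is $M(1-\delta)F(\min\{\delta,1-\delta\})$. It is attained with $K=(1,\Delta X)$, and it equals $M(1+\delta^{-1/2})/2$ when $\delta\le1/4$.*

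*(b) The weights $\omega^*$ exist, and $|\mathrm{ATT}^{bal}-\mathrm{ATT}|\le2M(1-\delta\,\mathbb E_0[\omega^{*2}])\le2M(1-\delta)$.*

Imputation removes the dependence on $H$, but its worst case is still of order $\epsilon^{-1/2}$. The bounded weights are exact when $M=0$ and have error below $2M$ however weak the overlap.

## 7 Numerical Illustration

Take $\pi=0.4$, $\epsilon=0.1$, $M=1$, and a treatment with no effect. The following population attains the bound in Theorem 1.

| $\Delta X$ | $-0.2$ | $0.2$ | $0.7$ | $1.1$ |
|---|---|---|---|---|
| Probability | $3/18$ | $7/18$ | $6/18$ | $2/18$ |
| $p$ | $0$ | $0$ | $0.9$ | $0.9$ |
| $\Delta Y=m$ | $1$ | $-1$ | $1$ | $-1$ |

Here $p-\Delta X=0.2m$ is orthogonal to $(1,\Delta X)$. Hence $L=\Delta X$, $\sigma^2=0.08$ and $\alpha=2.5$, although every outcome change lies in $[-1,1]$. DiD without covariates gives $5/6$.

The next table reports sharp bounds at $\pi=0.4$.

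| | $\epsilon=0.1$ | $\epsilon=0.025$ | $\epsilon=0.004$ |
|---|---|---|---|
| TWFE error, $M=1$, $H=0$ | 2.50 | 5.00 | 12.50 |
| Imputation error, $M=1$ | 2.34 | 4.32 | 10.16 |
| Error without covariates, $M=1$, $\beta=0$ | 1.85 | 1.97 | 1.99 |
| TWFE error, $M=0$, $H=1$ | 1.37 | 3.06 | 7.86 |
| Total negative TWFE weight | 0.35 | 1.11 | 3.46 |

## 8 Conclusion

We have found the exact range of the error in CC's decomposition, both with two periods and under staggered adoption. Departures from linear trends and constant effects can be magnified by a factor of order $\epsilon^{-1/2}$. These are worst cases, and a particular application may be far from them. For such an application, (4) gives a bound that can be computed before the outcomes are examined and reported alongside balance statistics.

## References

Amortila, P., T. Cao, and A. Krishnamurthy (2024). "Mitigating covariate shift in misspecified regression with applications to reinforcement learning." arXiv:2401.12216.

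Blandhol, C., J. Bonney, M. Mogstad, and A. Torgovitsky (2022). "When is TSLS actually LATE?" NBER Working Paper 29709.

Borusyak, K., X. Jaravel, and J. Spiess (2024). "Revisiting event-study designs: Robust and efficient estimation." *Review of Economic Studies* 91.

Breusch, T. (1990). "Simplified extreme bounds." In C. Granger (ed.), *Modelling Economic Series*. Oxford University Press.

Caetano, C. and B. Callaway (2026). "Difference-in-differences when parallel trends holds conditional on covariates." arXiv:2406.15288. First version June 2024.

Callaway, B. and P. Sant'Anna (2021). "Difference-in-differences with multiple time periods." *Journal of Econometrics* 225.

Chamberlain, G. and E. Leamer (1976). "Matrix weighted averages and posterior bounds." *Journal of the Royal Statistical Society B* 38.

Chattopadhyay, A. and J. Zubizarreta (2023). "On the implied weights of linear regression for causal inference." *Biometrika* 110.

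Chen, J. (2024). "Potential weights and implicit causal designs in linear regression." arXiv:2407.21119.

Choi, J. (2025). "On the role of the design phase in a linear regression." arXiv:2509.01861.

de Chaisemartin, C. and X. D'Haultfœuille (2020). "Two-way fixed effects estimators with heterogeneous treatment effects." *American Economic Review* 110.

Dinkelbach, W. (1967). "On nonlinear fractional programming." *Management Science* 13.

Dorn, J. and K. Guo (2023). "Sharp sensitivity analysis for inverse propensity weighting via quantile balancing." *Journal of the American Statistical Association* 118.

Gutmann, S., J. Kemperman, J. Reeds, and L. Shepp (1991). "Existence of probability measures with given marginals." *Annals of Probability* 19.

Kline, P. (2011). "Oaxaca-Blinder as a reweighting estimator." *American Economic Review: Papers and Proceedings* 101.

Lindenstrauss, J. (1966). "A short proof of Liapounoff's convexity theorem." *Journal of Mathematics and Mechanics* 15.

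Pearl, J. (2010). "On a class of bias-amplifying variables that endanger effect estimates." *Proceedings of the Conference on Uncertainty in Artificial Intelligence*.

Poirier, A. and T. Słoczyński (2024). "Quantifying the internal validity of weighted estimands." arXiv:2404.14603.

Scarf, H. (1958). "A min-max solution of an inventory problem." In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Słoczyński, T. (2022). "Interpreting OLS estimands when treatment effects are heterogeneous: Smaller groups get larger weights." *Review of Economics and Statistics* 104.

Zubizarreta, J. (2015). "Stable weights that balance covariates for estimation with incomplete outcome data." *Journal of the American Statistical Association* 110.

## Appendix A: Preliminary Results

We use the notation of Section 5, which covers two periods when $T=2$. Let $\ell(W)$ be the $L^2$ projection of $h_G$ on the regressor space $\{J\theta+J\mathbf X\beta\}$, where $\theta$ and $\beta$ range over constant vectors. Put $\sigma_T^2=\mathbb E|h_G-\ell|^2$.

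We represent assignment as a mixture of extreme propensity scores, a device familiar from sensitivity analysis (e.g., Dorn and Guo, 2023). Set $q_g(W)=\mathrm P(G=g\mid W)/b$ for $g\le T$, and $q_{T+1}=1-\sum_{g\le T}q_g\ge0$. Draw $G^*$ from $q(W)$, and draw $U\sim\text{Bernoulli}(b)$ independently of $(W,G^*)$. The variable that equals $G^*$ when $U=1$ and $T+1$ otherwise has the same joint distribution with $W$ as $G$. We identify it with $G$ when taking expectations of functions of $(G,W)$. For integrable $\Phi$,

$$\mathbb E\,\Phi(G^*,W)=\mathbb E\Big[\frac{\mathbf 1\{G\le T\}}b\Phi(G,W)+\Big(1-\frac{\mathbf 1\{G\le T\}}b\Big)\Phi(T+1,W)\Big].\tag{7}$$

Let $u=bh_{G^*}$ and $r=u-\ell$.

**Lemma A1.** *Under Assumption MP:*

*(i) $\sigma_T^2=v+\mathbb E|r|^2$, and*

$$\mathbf 1'r=0,\qquad\mathbb Er=0,\qquad\mathbb E|r|^2=\mathbb E[r'u].\tag{8}$$

*(ii) $|\alpha-\mathrm{ATT}^o|\le\mathcal B_T$, where*

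$$\mathcal B_T=\mathbb E\left[\frac M{\sigma_T^2}\sum_{t=2}^T|r'h_t|+bH\sum_{t=G^*}^T\Big|\frac{(\epsilon h_{G^*}+r)_t}{\sigma_T^2}-\frac1{\pi n_{G^*}}\Big|\right].\tag{9}$$

*Given $(\epsilon,M,H)$, this bound depends only on the distribution of $(G,J\mathbf X)$. If $G^*$ is a function of $W$, every value in $[-\mathcal B_T,\mathcal B_T]$ is attained by outcomes satisfying Assumption MP with $\beta=0$.*

*(iii) Take any pair $(G^*,r)$ with $\mathrm P(G^*=g)=\pi_g/b$ for $g\le T$ and with square-integrable $r$ satisfying (8). It arises from the design with covariates $X_t=(u-r)_t$ and $Z=G^*$.*

*Proof.* (i) We have $h_G-\ell=(U-b)h_{G^*}+r$. The first term has mean zero given $(W,G^*)$, and its second moment is $b\epsilon\,\mathbb E|h_{G^*}|^2=v$. This gives the formula for $\sigma_T^2$. The residual $h_G-\ell$ is orthogonal to constant vectors and to $\ell$, so $r$ is as well. Since $u$ and $\ell$ lie in the range of $J$, (8) follows.

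(ii) By the Frisch–Waugh–Lovell theorem, $\alpha=\mathbb E[(h_G-\ell)'Y]/\sigma_T^2$, where $Y=(Y_1,\dots,Y_T)'$. Let $\tau_g$ be the vector of conditional effects, with zeros before period $g$. Then

$$J\,\mathbb E[Y\mid W,G]=\sum_{t=2}^Tm_th_t+J\tau_G.$$

Subtracting $\beta_{0,t}+\Delta X_t'\beta$ from each $m_t$ changes this vector by an element of the regressor space. Subtracting $\tau_0$ from every effect lowers both $\alpha$ and $\mathrm{ATT}^o$ by $\tau_0$. We may therefore assume $|m_t|\le M$ and $|\tau_{g,t}|\le H$. Averaging over $U$ and using $h_{G^*}-\ell=\epsilon h_{G^*}+r$ gives

$$\alpha-\mathrm{ATT}^o=\mathbb E\left[\sum_{t=2}^Tm_t\frac{r'h_t}{\sigma_T^2}+b\sum_{t=G^*}^T\tau_{G^*,t}\Big(\frac{(\epsilon h_{G^*}+r)_t}{\sigma_T^2}-\frac1{\pi n_{G^*}}\Big)\right].$$

The bound follows, and (7) expresses it through the distribution of $(G,J\mathbf X)$.

If $G^*$ is a function of $W$, so are the coefficients on $m_t$ and $\tau_{G^*,t}$ in this display. Set $m_t$ and $\tau_{G^*,t}$ equal to $M$ and $H$ times the signs of their coefficients. Take $Y_t(0)=\sum_{s=2}^tm_s$, and $Y_t(g)=Y_t(0)+\tau_{g,t}$ for $t\ge g$. These outcomes attain $\mathcal B_T$. Multiplying them by a number in $[-1,1]$ gives the other values.

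(iii) Generate $G$ from $(G^*,U)$ as above. The group shares and overlap condition then hold. The vector $u-r=J\mathbf X$ is in the regressor space. By (8), the remainder $(U-b)h_{G^*}+r$ is orthogonal to it and to constant vectors. Hence $\ell=u-r$. ∎

When $T=2$, we have $h_G=Dh_2$, $\ell=Lh_2$ and $\sigma_T^2=\sigma^2/2$. In this case we put $S=\mathbf 1\{G^*=2\}$ and write $r$ for the scalar $bS-L$. Then $\mathrm P(S=1)=\bar q:=\pi/b$, and $W$ has the same distribution given $S=1$ as given $D=1$. Lemma A1 becomes

$$\mathbb Er=0,\quad\mathbb Er^2=b\,\mathbb E[Sr],\quad\sigma^2=\pi\epsilon+\mathbb Er^2,\quad\mathcal B_2=\frac{M\,\mathbb E|r|}{\sigma^2}+H\,\mathbb E_1|w-1|.\tag{10}$$

By (7), $\mathcal B_2=\mathcal B$. The next lemma removes the quadratic constraint in (10).

**Lemma A2.** *Let $T=2$. Either $r=0$, in which case $w=1$ among treated units and $\mathcal B=0$, or there are square-integrable random variables $R_1,R_0$ with mean one such that*

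$$\mathcal B=\frac{M\,\mathbb E|R_1|+bH\,\mathbb E|R_1-1|+M\,\mathbb E|R_0|}Q,\qquad Q=1+\rho+\epsilon\operatorname{Var}R_1+\rho\operatorname{Var}R_0,\tag{11}$$

*and $w-1$ is distributed as $b(R_1-1)/Q$ among treated units. Every pair of square-integrable distributions with mean one arises in this way, with $\Delta X=bS-r$ and $Z=S$.*

*Proof.* The case $r=0$ follows from (10). Otherwise $z:=\mathbb E[Sr]>0$. Let $R_1$ be distributed as $\bar qr/z$ given $S=1$, and $R_0$ as $-(1-\bar q)r/z$ given $S=0$. Both have mean one, and $\mathbb Er^2=bz$ reads

$$\frac bz=\frac{\mathbb ER_1^2}{\bar q}+\frac{\mathbb ER_0^2}{1-\bar q}.\tag{12}$$

Since $\pi=b\bar q$ and $\rho=\epsilon\bar q/(1-\bar q)$,

$$\frac{\sigma^2}z=b+\epsilon\bar q\,\frac bz=b+\epsilon\,\mathbb ER_1^2+\rho\,\mathbb ER_0^2=Q.$$

Also $\mathbb E|r|=z(\mathbb E|R_1|+\mathbb E|R_0|)$. On $S=1$,

$$w-1=\frac{\pi(\epsilon+r)-\sigma^2}{\sigma^2}=\frac{\pi r-bz}{\sigma^2}=\frac{b(R_1-1)}Q.$$

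This proves (11). Conversely, given the two distributions, define $z$ by (12). Set $r=zR_1/\bar q$ on $S=1$ and $r=-zR_0/(1-\bar q)$ on $S=0$. The first two equations of (10) hold, so Lemma A1(iii) applies. ∎

The following moment problem is solved with a quadratic majorant, as in Scarf (1958).

**Lemma A3.** *For $\gamma\ge0$ and $c>0$, the maximum of*

$$M\,\mathbb E|R|+\gamma\,\mathbb E|R-1|-c\operatorname{Var}R$$

*over square-integrable $R$ with mean one is $\psi_\gamma(c)$. It is attained by a distribution on at most two points.*

*Proof.* Let $N=M+\gamma$. The case $N=0$ is immediate, so assume $N>0$. Put $x=R-1$. Then

$$M|1+x|+\gamma|x|=\max\{M+Nx,\ M+(M-\gamma)x,\ -M-Nx\}.$$

Let $\mu=M\min\{1,2c/N\}$. Subtract $\mu x+cx^2$ from each affine function and maximize over $x$. Because $\mathbb Ex=0$, the objective is at most the largest of

$$M+\frac{(N-\mu)^2}{4c},\qquad M+\frac{(M-\gamma-\mu)^2}{4c},\qquad-M+\frac{(N+\mu)^2}{4c}.$$

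The first number equals $\psi_\gamma(c)$. It is at least the second because $\mu\le M$. It exceeds the third by $2M-N\mu/c\ge0$.

If $2c\ge N$, the first two numbers coincide, and their maximizers are $x=\pm\gamma/(2c)$. If $2c<N$, the first and third coincide, and their maximizers are $(N-\mu)/(2c)>0$ and $-(N+\mu)/(2c)<0$. In either case a mean-zero distribution on the two maximizers gives equality. ∎

The next lemma adapts the extreme-point arguments of Lindenstrauss (1966) and Gutmann et al. (1991).

**Lemma A4.** *Suppose that the path $x\in\mathbb R^T$ of one covariate has a Lebesgue density $f(x\mid O)$ given the remaining covariates $O$. Let $\varphi_1,\dots,\varphi_n$ be integrable functions of $W=(x,O)$. Then $q(W)$ can be replaced by a vector $q^*(W)$ under which $G^*$ is a function of $W$, without changing the distribution of any $(G,X_t,Z)$, the distribution of $(G,J\mathbf X,Z)$, or any moment $\mathbb E[\mathbf 1\{G=g\}\varphi_j(W)]$.*

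*Proof.* Let $a_1,\dots,a_{T+1}$ be the coordinate vectors of $\mathbb R^T$ together with $\mathbf 1$. Call $\varphi$ a test function if it is one of the $\varphi_j$, or if it is bounded and invariant under all translations of $x$ along some $a_i$. Bounded functions of $(X_t,Z)$ and of $(J\mathbf X,Z)$ are test functions.

Let $\mathcal K$ be the set of measurable probability vectors $\tilde q(W)$ with $\mathbb E[(\tilde q_g-q_g)\varphi]=0$ for all $g$ and all test functions. This set is nonempty, convex and weak-star compact in $L^\infty$. By the Krein–Milman theorem it has an extreme point $q^*$. It suffices to show that $q^*$ is almost surely a vertex of the simplex.

Suppose not, and let $\nu$ be the product of Lebesgue measure and the distribution of $O$. For some $g\ne g'$ and $\eta>0$, the set

$$\Omega=\{q_g^*\ge\eta,\ q_{g'}^*\ge\eta,\ f\ge\eta,\ |x|\le1/\eta\}$$

has positive and finite $\nu$-measure. Translation in $x$ is continuous in $L^1(\nu)$. Hence, for small $s>0$, the set

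$$\Omega'=\bigcap_{\mathcal I\subseteq\{1,\dots,T+1\}}\Big(\Omega-s\sum_{i\in\mathcal I}a_i\Big)$$

also has positive measure.

Let $\mathcal T_i\chi(x,O)=\chi(x-sa_i,O)$. For bounded $\chi_0$ vanishing outside $\Omega'$, put $\chi=\prod_i(\mathrm{Id}-\mathcal T_i)\chi_0$. This function is bounded and vanishes outside $\Omega$. The operators commute, so $\int\chi\varphi\,d\nu=0$ for each bounded invariant test function.

The map $\chi_0\mapsto\chi$ is injective, because a function that is periodic in some direction and has bounded support in $x$ vanishes almost everywhere. Its domain is infinite-dimensional because $\nu$ has no atoms. We can therefore choose $\chi\ne0$ with $\int\chi\varphi_j\,d\nu=0$ for all $j$. These integrals exist because $f\ge\eta$ on $\Omega$.

Now add a small multiple of $\chi/f$ to $q_g^*$ and subtract it from $q_{g'}^*$. The result is in $\mathcal K$ for multiples of either sign, which contradicts extremality. ∎

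The last lemma is a version of the extreme bounds calculation of Chamberlain and Leamer (1976) and Breusch (1990).

**Lemma A5.** *Let $u\ne0$ and $y$ be elements of a real Hilbert space, and let $v>0$. Put $V=v+\|u\|^2$ and $c=\langle u,y\rangle/V$. Then*

$$\max_{\|r\|^2=\langle r,u\rangle}\frac{\langle r,y\rangle}{v+\|r\|^2}=\frac c2+\frac12\sqrt{\Big(\frac Vv-1\Big)\Big(\frac{\|y\|^2}V-c^2\Big)}.$$

*Proof.* The constraint defines the sphere with center $u/2$ and radius $\|u\|/2$. For real $x$, the maximum of $\langle r,y\rangle-x(v+\langle r,u\rangle)$ on this sphere is attained and equals

$$\tfrac12\langle u,y-xu\rangle+\tfrac12\|u\|\,\|y-xu\|-xv.$$

This function of $x$ is continuous and decreases at rate at least $v$. Its unique zero is the desired maximum. Isolating the norm and squaring shows that the zero satisfies

$$4vVx^2-4vVcx+c^2V^2-\|u\|^2\|y\|^2=0.$$

The choices $r=0$ and $r=u$ show that the maximum is at least $\max\{0,c\}\ge c/2$. It is therefore the larger root, which is the stated expression. ∎

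## Appendix B: Proofs for Two Periods

**Proof of Theorem 1.** If $M=H=0$, then $\mathcal B=0$. Otherwise, the right side of (3) is continuous in $\mathcal E$, nonincreasing by Lemma A3, and divergent as $\mathcal E\to0$. Hence (3) has a unique positive solution.

We maximize the ratio (11) by the method of Dinkelbach (1967). By Lemma A3, its numerator is at most

$$\psi_{bH}(\epsilon\mathcal E)+\epsilon\mathcal E\operatorname{Var}R_1+\psi_0(\rho\mathcal E)+\rho\mathcal E\operatorname{Var}R_0=\mathcal EQ.$$

Thus $\mathcal B\le\mathcal E$, with equality for some $R_1$ and $R_0$ that each take at most two values. Lemma A2 turns them into a design with $Z=S$ and at most four values of $\Delta X$. Lemma A1(ii) gives every value in $[-\mathcal E,\mathcal E]$.

For (b), $M=0$ reduces (3) to $(1+\rho)\mathcal E^2=b^2H^2/(4\epsilon)$. Since $1/(1+\rho)=1-\delta=(b-\pi)/\{b(1-\pi)\}$, the solution is $Hk$.

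For (c), put $N=M+bH$. Using the second branch of both functions, (3) becomes

$$\mathcal E^2\Big(1-\frac{\epsilon M^2}{N^2}\Big)=\frac{N^2}{4\epsilon}+\frac{M^2}{4\rho},$$

which is the stated formula. It solves (3) provided $2\epsilon\mathcal E\le N$ and $2\rho\mathcal E\le M$. Both conditions hold for small $\epsilon$, since $\mathcal E=O(\epsilon^{-1/2})$ and $\rho=O(\epsilon)$.

For (a), assume $M>0$. With $H=0$, the preceding formula is $M/(2\sqrt{\pi\epsilon})$, and its two conditions say that $\min\{\pi,b-\pi\}\ge\sqrt{\pi\epsilon}$.

Suppose this inequality fails. Let $a\le a'$ be the numbers $\delta$ and $\epsilon(1-\delta)$ in increasing order, so that $a+a'=\epsilon/(1-\pi)$. Direct calculation gives

$$(a+a')^2\ge\delta\iff\epsilon\ge\pi,\qquad(a+a')^2\ge\epsilon(1-\delta)\iff\pi\epsilon\ge(b-\pi)^2.$$

Hence $a+a'\ge\sqrt a$. With $\mathcal E=M(1-\delta)x$, equation (3) reads

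$$x=\tilde\psi(ax)+\tilde\psi(a'x),\tag{13}$$

where $\tilde\psi(c)=1$ for $c\ge1/2$ and $\tilde\psi(c)=c+1/(4c)$ otherwise. If $a\ge1/4$, then $x=2$ solves (13). If $a<1/4$, take $x=F(a)$. Then $ax<1/2$, and $a'x\ge1/2$ because $a'\ge\sqrt a-a$. The right side of (13) is

$$\frac{\sqrt a}{2(1-\sqrt a)}+\frac{1-\sqrt a}{2\sqrt a}+1=F(a),$$

as required.

For (d), the definition of $\psi$ gives $\psi_\gamma(c)\ge M$, with equality exactly when $\gamma=0$ and $2c\ge M$. By (3), $\mathcal E\ge2M(1-\delta)$. Equality holds exactly when $H=0$, $4\epsilon(1-\delta)\ge1$ and $4\delta\ge1$. ∎

**Proof of Theorem 2.** The case $r=0$ is trivial. Otherwise, write $x=\operatorname{Var}R_1$. Lemma A2 gives

$$\operatorname{Var}(w\mid D=1)=\frac{b^2x}{Q^2}\le\frac{b^2x}{(1+\rho+\epsilon x)^2}\le\frac{b^2}{4\epsilon(1+\rho)}=k^2.$$

Conversely, take $R_0=1$. As $x$ runs from $0$ to $(1+\rho)/\epsilon$, the variance of $w$ runs from $0$ to $k^2$. The standardized distribution of $R_1$ is arbitrary, so every stated distribution occurs.

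It follows that $\mathbb E_1|w|\le\sqrt{1+k^2}$. Equality holds for the mean-one distribution on $\pm\sqrt{1+k^2}$. The total negative weight is $(\mathbb E_1|w|-1)/2$, which proves the second claim.

If $M=0$, then (2) gives $\alpha=\tau_0+\mathbb E_1[w(\tau-\tau_0)]$, so $|\alpha-\tau_0|\le H\,\mathbb E_1|w|$. In the extremal design, taking $\tau=\tau_0+sH\operatorname{sgn}(w)$ with $s\in[-1,1]$ fills the interval. ∎

**Proof of Proposition 1.** The linear part of $m$ cancels from $(\mathrm A)+(\mathrm B)$, so assume $|m|\le M$. Let $\bar p=\mathrm P(D=1\mid\Delta X)$. Since $\mathbb E_0[m\mid\Delta X]=\mathbb E[(1-p)m\mid\Delta X]/(1-\bar p)$,

$$(\mathrm A)+(\mathrm B)=\frac1{\sigma^2}\,\mathbb E\Big[(1-L)\frac{p-\bar p}{1-\bar p}\,m\Big].$$

Convexity on $[0,b]$ gives $\mathbb E[|p-\bar p|\mid\Delta X]\le2\bar p(b-\bar p)/b$. Put $s=(b-\bar p)/\{b(1-\bar p)\}\in[0,1]$. Then

$$|(\mathrm A)+(\mathrm B)|\le\frac{2M}{\sigma^2}\Big(\mathbb E[\bar p(1-\bar p)]+\mathbb E\big[|\bar p-L|\,\bar ps\big]\Big).$$

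Because $\bar p/(1-\bar p)=b(1-s)/\epsilon$ and $s^2(1-s)\le4/27$, we have $(\bar ps)^2\le\frac{4b}{27\epsilon}\bar p(1-\bar p)$. Also $\sigma^2=\mathbb E[\bar p(1-\bar p)]+\mathbb E(\bar p-L)^2$. The inequality $2xy\le x^2+y^2$ now gives the upper bound.

For the lower bound, let $\epsilon$ be small and set $b'=b/(1+2\epsilon)>\pi$. Use the design from the proof of Theorem 2, with $b'$ in place of $b$, in which treated units have $|w|=\sqrt{1+k'^2}$. Here

$$k'^2=\frac b{12\epsilon}\cdot\frac{b'-\pi}{1-\pi}=\frac1{12\epsilon}+O(1).$$

In that design $Q\ge2$ and $zQ=\sigma^2=\pi(1-b')+b'z$, so $z$ and $\sigma^2$ are $O(\epsilon)$. Therefore $\Delta X=L$ is $O(\epsilon)$ on $S=0$, and it is $1-w\sigma^2/\pi=1+O(\sqrt\epsilon)$ on $S=1$. Hence $\Delta X$ determines $S$, and $\bar p=b'S$.

Keep only $\Delta X$ from this design. Introduce a binary covariate $S'$ with $\mathrm P(S'=1\mid\Delta X)=\bar p/b$, and set $p=bS'$. The distribution of $(D,\Delta X)$ is unchanged. At each value of $\Delta X$ with $S=1$, the share of untreated units with $S'=1$ is $b'\epsilon/\{b(1-b')\}=1/3$. The choice $m=MS\operatorname{sgn}(w)(2S'-1)$ therefore gives

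$$(\mathrm A)+(\mathrm B)=\tfrac43M\sqrt{1+k'^2}=M\sqrt{4/(27\epsilon)}+O(1).$$

Taking $Z=S'$ and $X_{t^*-1}=0$ makes $(\mathrm B)=0$. Taking $X_{t^*-1}=S'$ and a constant $Z$ makes $(\mathrm A)=0$. Finally, the choice $m=MS\operatorname{sgn}(w)(3S'-1)/2$ has $\mathbb E_0[m\mid\Delta X]=0$ and gives $(\mathrm A)+(\mathrm B)=M\sqrt{1+k'^2}$. ∎

**Proof of Theorem 3.** The inequalities follow from Lemma A1(ii) and the proof of Theorem 1. Lemma A4 gives $p^*=bq_2^*$ satisfying (a). The new design has the same $\mathcal B$, and $G^*$ is a function of $W$. Part (b) follows from Lemma A1(ii). ∎

**Proof of Proposition 2.** Let $\omega=(1-\pi)p/\{\pi(1-p)\}\in[0,1/\delta]$ be the density of the treated covariate distribution relative to the untreated one. The linear part of $m$ cancels from both estimands, so assume $|m|\le M$.

(a) Put $\hat\omega=\mathrm L_0(\omega\mid K)$. As in Kline (2011), the error is

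$$\mathbb E_0[\omega\{m-\mathrm L_0(m\mid K)\}]=\mathbb E_0[(\omega-\hat\omega)m].$$

Among untreated units, draw a binary $S$ with success probability $\delta\omega(W)$, and let $r=S/\delta-\hat\omega$. By Jensen's inequality the absolute error is at most $M\,\mathbb E_0|r|$. Orthogonality gives $\mathbb E_0r=0$ and $\mathbb E_0r^2=z/\delta$, where $z=\mathbb E_0[Sr]$.

If $z=0$, the error is zero. Otherwise define $R_1,R_0$ as in Lemma A2, with $\delta$ in place of $\bar q$. Then $1/z=\mathbb ER_1^2+\rho\,\mathbb ER_0^2$, and

$$M\,\mathbb E_0|r|=\frac{M\,\mathbb E|R_1|+M\,\mathbb E|R_0|}{1+\rho+\operatorname{Var}R_1+\rho\operatorname{Var}R_0}.$$

By Lemma A3, the maximum of this ratio is $M(1-\delta)x$, where $x$ solves (13) with $\{a,a'\}=\{\delta,1-\delta\}$. Since $a+a'=1\ge\sqrt a$, the solution is $F(a)$.

To attain it, construct $(S,r)$ among untreated units from the maximizing $R_1,R_0$. Set $\Delta X=S/\delta-r$, $Z=S$ and $m=M\operatorname{sgn}(r)$. Give treated units the untreated covariate distribution conditional on $S=1$. Then $\omega=S/\delta$, $p=bS$ and $\hat\omega=\Delta X$, so equality holds.

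(b) The feasible set is closed and convex in $L^2$, and it contains $\omega$. Its element of least norm therefore exists and satisfies $\mathbb E_0[\omega^*\omega]\ge\mathbb E_0[\omega^{*2}]\ge1$. For $x,x'\in[0,1/\delta]$, we have $|x-x'|\le x+x'-2\delta xx'$. Hence

$$|\mathrm{ATT}^{bal}-\mathrm{ATT}|=|\mathbb E_0[(\omega-\omega^*)m]|\le2M(1-\delta\,\mathbb E_0[\omega\omega^*])\le2M(1-\delta\,\mathbb E_0[\omega^{*2}]).$$

∎

## Appendix C: Proof for Multiple Periods

**Proof of Theorem 4.** By Lemma A1, it suffices to show that $\mathcal E_T$ is the maximum of $\mathcal B_T$ over pairs $(G^*,r)$ satisfying (8).

Write each absolute value in (9) as a maximum over a sign. Then $\mathcal B_T$ is the maximum, over random signs $(\xi,\zeta)$, of

$$\frac{v\alpha_\lambda+\mathbb E[r'y]}{v+\mathbb E|r|^2}-\mathrm{ATT}_\lambda=\alpha_\lambda-\mathrm{ATT}_\lambda+\frac{\mathbb E[r'\tilde y]}{v+\mathbb E|r|^2},\tag{14}$$

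where $\lambda$ is the distribution of $(G^*,\xi,\zeta)$. Here we used $r'\zeta=r'J\zeta$ and $\mathbb E[r'u]=\mathbb E|r|^2$.

Apply Lemma A5 in the space of mean-zero random vectors whose coordinates sum to zero, with $u-\mathbb Eu$ and $\tilde y-\mathbb E\tilde y$. This is valid because

$$\operatorname{Var}(u)=b\,\mathbb E|h_G|^2-|\mathbb Eh_G|^2=V-v,$$

and this variance is positive since $0<\mathrm P(G^*=T+1)<1$. The lemma bounds (14) by the objective in (5). For each $\lambda$, it also supplies a function $r$ of the type that satisfies (8) and attains the bound. The objective is continuous on the compact set $\Lambda$, so its maximum exists. This proves (5) and attainment.

For the remaining parts, let $\iota=\sum_{t=2}^Th_t=J(1,\dots,T)'$. Direct calculation gives

$$h_s'h_t=\frac{(s-1)(T-t+1)}T>0\quad(2\le s\le t\le T),\qquad|\iota|^2=\frac{T(T^2-1)}{12},\qquad\iota'h_g=\frac{\kappa_g}2.$$

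(a) If $H=0$, then $|y|\le M|\iota|$, with equality exactly when all the $\xi_t$ agree. Write $\|r\|^2=\mathbb E|r|^2$. By the Cauchy–Schwarz inequality, (14) is at most

$$\frac{M|\iota|\,\|r\|}{v+\|r\|^2}\le\frac{M|\iota|}{2\sqrt v},$$

which is the stated bound. Equality holds exactly when $y=M\xi_0\iota$ and $r=\sqrt v\,\xi_0\iota/|\iota|$ for a random sign $\xi_0$. For such $r$, (8) becomes

$$\mathbb E\xi_0=0,\qquad b\,\mathbb E[\xi_0\kappa_{G^*}]=2|\iota|\sqrt v=\sqrt{(T^2-1)\epsilon\bar\kappa/3}.$$

Over mean-zero signs, $\mathbb E[\xi_0\kappa_{G^*}]$ ranges over a symmetric interval, by mixing. Its right endpoint is $\min_x\mathbb E|\kappa_{G^*}-x|$. Indeed, this is an upper bound, and it is attained by the sign of $\kappa_{G^*}$ minus a median, randomized at ties to have mean zero. A suitable $\xi_0$ therefore exists exactly when (6) holds. As $\epsilon\to0$, the left side of (6) has a positive limit and the right side tends to zero.

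(b) Parametrize $\lambda$ by the conditional distributions of $(\xi,\zeta)$ given $G^*$. These form a compact set that does not depend on $\epsilon$. On this set, $\alpha_\lambda$, $\mathrm{ATT}_\lambda$, $c_\lambda$ and $\operatorname{Var}(\tilde y)$ extend continuously to $\epsilon=0$. Thus $\sqrt v$ times the objective in (5) converges uniformly to

$$\tfrac12\sqrt{\operatorname{Var}(\tilde y)-\operatorname{Cov}(u,\tilde y)^2/V},$$

evaluated at $b=1$. There $\operatorname{Var}(u)=V$, so the expression under the root equals $\min_x\operatorname{Var}(y-xu)$. This is at most $\mathbb E|y|^2\le\sum_g\pi_g\Gamma_g$. Equality holds if, given $G^*=g$, the signs equal a maximizer defining $\Gamma_g$ or its negative, each with probability one half. Substituting $v=\epsilon\bar\kappa/T$ proves the limit.

(c) Let $S=\mathbf 1\{G^*=g\}$. Without time-varying covariates, $r=(bS-\pi)h_g$ and $\sigma_T^2=V=\pi(1-\pi)\kappa_g/T$. Then (9) equals $MT(1-\delta)$, and it is attained with $Z=S$.

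For the lower bound, assume $M>0$ and take $\xi_t=2S-1$ for every $t$ in (5). Then $c_\lambda=MT(1-\delta)$, and

$$\varrho^2:=\frac{\operatorname{Cov}(u,y)^2}{\operatorname{Var}(u)\operatorname{Var}(y)}=\frac{(\iota'h_g)^2}{|\iota|^2|h_g|^2}=\frac{3\kappa_g}{T^2-1}\le1.$$

The expression under the root in (5) equals

$$\frac{c_\lambda^2}{v}\Big\{\frac V{\varrho^2}-(V-v)\Big\}\ge\frac{c_\lambda^2}{\varrho^2}.$$

Hence $\mathcal E_T\ge c_\lambda(1+1/\varrho)/2$. ∎
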